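# The Price of Permutation Invariance: Tight Lower Bounds for Byzantine-Robust Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Byz-VR-MARINA (Gorbunov et al., 2023) tolerates Byzantine workers even though its workers keep no private state and its server ignores who sent what. Its complexity contains the unusual term $\sqrt{\delta m^2/b^3}\,\varepsilon^{-2}$, where $\delta$ is the Byzantine fraction, $m$ the dataset size and $b$ the batch size. We prove that this term is optimal among all randomized permutation-invariant methods with the same two kinds of rounds, provided that $b\lesssim\delta m$ and the number of Byzantine workers is at least logarithmic. Such methods need $\Theta(\delta^{1/3}m^{2/3}\varepsilon^{-2})$ gradients per worker, whereas $O(\sqrt{\delta m}\,\varepsilon^{-2})$ suffice when workers are tracked. For compressors with variance parameter $\omega$ we find a threshold at $\delta\omega\asymp1$. Below it, one term of the known rate can be removed. Above it, compressed rounds are useless in the worst case. The proofs rest on a new family of smooth functions that is as hard to optimize as possible, although at every point its gradients take only a constant number of values.

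## 1 Introduction

A distributed method is *permutation-invariant* if it does not matter which worker produced which stochastic gradient in a round. This property is needed when clients are stateless and their messages are anonymous. Karimireddy et al. (2021) showed that, with bounded-variance stochastic gradients, Byzantine workers can keep every such method away from the solution.

Gorbunov et al. (2023, Appendix E.3) pointed out that Byz-VR-MARINA escapes this obstruction. It mixes compressed mini-batch gradient differences with occasional full gradients, is permutation-invariant, and reaches any accuracy on homogeneous data. However, its Byzantine term is proportional to $1/p$, where $p$ is the frequency of full gradients. The corresponding term without Byzantine workers is proportional to $1/\sqrt p$.

Rammal et al. (2024) removed this discrepancy by maintaining a separate gradient estimate for each worker, which gives up permutation invariance. To our knowledge, no lower bound shows whether a better aggregator, or a server with a long memory, could have done the same. This raises the first question.

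> **Q1:** *Can a permutation-invariant method with the same kinds of rounds improve the Byzantine term of Byz-VR-MARINA?*

Compression enters the rate twice. It amplifies the sampling noise, and it adds a term $\omega L^2$ that remains even with exact local gradients.

> **Q2:** *Which of these two effects is unavoidable, and how much compression can a permutation-invariant method exploit?*

We answer both questions with matching bounds (Table 1). Appendix A discusses earlier work.

**Table 1.** Cost of reaching $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ on homogeneous data, in units of $L\Delta_0/\varepsilon^2$, with $\mathcal L_\pm=L$ and under the conditions of Corollary 2.1. Byz-DASHA-PAGE (Rammal et al., 2024) is not permutation-invariant.

| Setup | Byz-VR-MARINA | Byz-DASHA-PAGE | Permutation-invariant optimum **[this work]** |
|---|---|---|---|
| $\omega=0$, $p=b/m$ | $1+\sqrt{\delta m^2/b^3}$ | $1+\sqrt{\delta m}/b$ | $\Theta\big(1+\sqrt{\delta m^2/b^3}\big)$ |
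| $1\le\omega\ll1/\delta$ | $1+\sqrt{\delta\omega}/p$ | $1+\sqrt\delta(\omega+\sqrt m/b)$ | $\Theta\big(1+\sqrt{\delta\omega/b}\,/p\big)$ |
| $\omega\gg1/\delta$ | $\sqrt{\delta\omega}/p$ | $1+\sqrt\delta(\omega+\sqrt m/b)$ | $\Theta(1/p)$ |

**Our Contributions.** There are $n$ workers. A fixed set of $\delta n<n/2$ of them is Byzantine and omniscient. The others form a set $\mathcal G$ of size $G$, and the problem is

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1G\sum_{i\in\mathcal G}f_i(x),\qquad f_i=\frac1m\sum_{j=1}^mf_{i,j}.$$

**⋄ A matching lower bound.** Theorem 2.1 answers Q1 negatively. It allows any server, with arbitrary memory, randomness and query points. It makes no linear-span assumption and does not fix an aggregator. Theorem 2.3 covers Polyak–Łojasiewicz (PŁ) functions.

**⋄ A polynomial separation.** Even with the best batch size, these methods need $\Omega((m/\delta)^{1/6})$ times as many gradients as the methods of Rammal et al. (Corollary 2.2).

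**⋄ A threshold for compression.** For small $\delta\omega$, the term $\omega L^2$ can be removed (Theorem 2.2), and what remains is optimal. For large $\delta\omega$, nothing in the class beats uncompressed gradient descent by more than a constant.

**⋄ Hard functions with short gradient lists.** Gradient descent remains optimal even if the gradient at every point is known in advance to be one of constantly many vectors (Proposition 2.1).

## 2 The Complexity of Permutation-Invariant Variance Reduction

We use the framework of Gorbunov et al. (2023).

**Robust aggregation.** A $(\delta,c)$-agnostic robust aggregator $\mathtt{ARAgg}$ maps $x_1,\dots,x_n$ to a vector $\hat x$ such that

$$\mathbb E\|\hat x-\bar x\|^2\le\frac{c\delta}{G(G-1)}\sum_{i,l\in\mathcal G}\mathbb E\|x_i-x_l\|^2,\qquad\bar x=\frac1G\sum_{i\in\mathcal G}x_i.$$

For $\delta\le1/4$, the geometric median with bucketing has this property with $c=O(1)$ (Gorbunov et al., 2023, Theorem D.1). It needs only the multiset of its inputs.

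**Compression.** A compressor is a random map with $\mathbb E\mathcal Q(x)=x$ and $\mathbb E\|\mathcal Q(x)-x\|^2\le\omega\|x\|^2$. All its applications are independent.

**Assumptions.** Let $\Delta_i(x,y)=\nabla f_i(x)-\nabla f_i(y)$. Let $\widehat\Delta_i(x,y)$ be the average of $\nabla f_{i,j}(x)-\nabla f_{i,j}(y)$ over $b\le m$ independent uniform indices $j$. The starting point is $x^0=0$.

**Assumption 2.1.** The function $f$ is $L$-smooth and $f(0)-f_*\le\Delta_0$, where $f_*=\inf f$.

**Assumption 2.2.** For all $x,y$,

$$\frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2,$$

$$\frac1G\sum_{i\in\mathcal G}\|\Delta_i(x,y)\|^2-\|\nabla f(x)-\nabla f(y)\|^2\le L_\pm^2\|x-y\|^2,$$

$$\frac1G\sum_{i\in\mathcal G}\mathbb E\|\widehat\Delta_i(x,y)-\Delta_i(x,y)\|^2\le\frac{\mathcal L_\pm^2}{b}\|x-y\|^2 .$$

An *instance* consists of a dimension, smooth functions $f_{i,j}$ satisfying these assumptions, and a compressor. It is *homogeneous* if $f_{i,j}$ does not depend on $i$, so that $\zeta=L_\pm=0$. We take $\mathcal L_\pm>0$ throughout.

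**Definition 2.1 (Permutation-invariant method).** The server adaptively runs rounds of two kinds and then outputs a point $\hat x$.

- In a *full round* it broadcasts $x$, and each good worker sends $\nabla f_i(x)$.
- In a *light round* it broadcasts $x$, $y$ and an arbitrary map $h$. Each good worker draws fresh uniform indices $j_1,\dots,j_b$ and sends $\mathcal Q\big(h\big((j_l,\nabla f_{i,j_l}(x),\nabla f_{i,j_l}(y))_{l\le b}\big)\big)$.

After each round the server sees the multiset of the $n$ messages. A light round costs $1$ and a full round costs $1/p$, where $p\in(0,1]$.

With $p=b/m$ the cost measures computation, and with $p=1/(1+\omega)$ it measures communication. Let $\mathsf C_{\rm NC}$ be the least worst-case expected cost of a method that guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ on all homogeneous instances under all attacks.

Byz-VR-MARINA belongs to this class, and $K$ of its iterations cost at most $2K+1/p$ in expectation. For $1\le\delta n\le n/4$, Theorem 2.1 of Gorbunov et al. (2023) therefore gives

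$$\mathsf C_{\rm NC}=O\left(\frac1p+\Big(L+\frac{\sqrt\delta}{p}\sqrt{\omega L^2+\frac{(1+\omega)\mathcal L_\pm^2}{b}}\Big)\frac{\Delta_0}{\varepsilon^2}\right).\tag{1}$$

**Challenges in proving a lower bound.** Standard constructions reveal the next useful direction only through rare samples. To match (1), however, such samples must reach the server in almost every round, and Byzantine workers cannot delete them. They can only add decoys. The server may follow any decoy and test it at arbitrary points. The decoys must therefore be consistent with exponentially many objectives, while each round has room for only a few of them. The following family meets both requirements.

**Proposition 2.1.** There is an absolute constant $C_1$ with the following property. Let $\eta,\mu,\Delta_0>0$ and $N=\lfloor\eta/(C_1\mu)\rfloor\ge80$. Then there are functions $f_s$, $s\in\{0,1\}^N$, in dimension $1+N(N+1)/2$ such that:

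- **(a)** each $f_s$ is $\eta$-smooth, $f_s(0)-\min f_s=\Delta_0$, and $\|\nabla f_s\|^2\ge2\mu(f_s-\min f_s)$ everywhere;
- **(b)** for every $x$, the set $\{\nabla f_s(x):s\in\{0,1\}^N\}$ has at most $1156$ elements;
- **(c)** for every $x$, at most a $2^{8-N/4}$ fraction of the strings satisfy $f_s(x)-\min f_s\le\Delta_0/2$.

**General Non-Convex Functions.** Below, $C_0$ is a sufficiently large absolute constant. Define

$$M=1156^2,\qquad J=\Big\lfloor\frac{\delta n}{M}\Big\rfloor+1,\qquad q=\frac{Jp^{1/J}}{en},$$

$$\eta=\begin{cases}L,&q(1+\omega)\ge1,\\ \min\Big\{L,\ \mathcal L_\pm\sqrt{\frac{q(1+\omega)}{2b}}\Big\},&\text{otherwise.}\end{cases}\tag{2}$$

The proofs are in Appendices C and D.

**Theorem 2.1.** If $L\Delta_0\ge C_0\varepsilon^2$, then $\mathsf C_{\rm NC}\ge L\Delta_0/(C_0\varepsilon^2)$. If $b\le q(1+\omega)m$ and $\eta\Delta_0\ge C_0\varepsilon^2$, then

$$\mathsf C_{\rm NC}\ge\frac{\eta\,\Delta_0}{C_0\,p\,\varepsilon^2}.$$

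The quantity $q$ equals $p/(en)$ without Byzantine workers and is of order $\delta$ once $\delta n\ge M\ln(e/p)$. In the latter case the theorem matches the $\mathcal L_\pm$ term of (1), up to the point where gradient descent becomes cheaper. It does not match the term $\omega L^2$, because that term is not optimal.

To remove it, we use a compressed version of loopless SVRG (Kovalev et al., 2020; Fedin and Gorbunov, 2023) with a stepsize warm-up.

> **Algorithm 1.** Set $\tilde x^0=x^0$, and let $\tilde g^0$ be $\mathtt{ARAgg}$ of a full round at $\tilde x^0$. For $k=0,\dots,K-1$:
>
> 1. Run a light round with messages $\mathcal Q(\widehat\Delta_i(x^k,\tilde x^k))$, and set $g^k=\tilde g^k+\mathtt{ARAgg}(\text{messages})$.
> 2. Set $x^{k+1}=x^k-\gamma_kg^k$, where $\gamma_k=\gamma\min\{1,p(1+p/2)^k\}$.
> 3. With probability $p$, set $\tilde x^{k+1}=x^k$ and let $\tilde g^{k+1}$ be $\mathtt{ARAgg}$ of a full round at this point. Otherwise keep $\tilde x^k$ and $\tilde g^k$.
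>
> Return $\hat x=x^k$, $k<K$, with probability proportional to $\gamma_k$.

**Theorem 2.2.** Let Assumptions 2.1 and 2.2 hold. Put $\kappa=12c\delta+3/G$, $V^2=(1+\omega)(L_\pm^2+\mathcal L_\pm^2/b)$ and $k_0=\lceil\frac3p\ln\frac1p\rceil$. If $\kappa\omega\le1/16$, $\gamma=(L+2V\sqrt\kappa/p)^{-1}$ and $K>k_0$, then Algorithm 1 satisfies

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{5\Delta_0}{\gamma(K-k_0)}+24c\delta\zeta^2 .$$

The error floor is also $1/p$ times smaller than the one proved for Byz-VR-MARINA. Rammal et al. (2024) obtained that improvement outside our class. Together, the two theorems determine the complexity.

**Corollary 2.1.** Let $C_0\ln(e/p)\le\delta n\le n/4$ and $C_0b\le\delta(1+\omega)m$. For all sufficiently small $\varepsilon$, with absolute constants,

$$\mathsf C_{\rm NC}=\begin{cases}\Theta\Big(\Big(L+\frac1p\min\Big\{L,\ \mathcal L_\pm\sqrt{\frac{\delta(1+\omega)}b}\Big\}\Big)\frac{\Delta_0}{\varepsilon^2}\Big),&\delta\omega\le1/C_0,\\[2mm] \Theta\Big(\frac{L\Delta_0}{p\,\varepsilon^2}\Big),&\delta\omega\ge C_0.\end{cases}$$

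**Corollary 2.2.** Let $\omega=0$, $\mathcal L_\pm=L$, $m\ge\delta^{-2}$ and $C_0\ln(em)\le\delta n\le n/4$. For sufficiently small $\varepsilon$, the optimal number of gradient evaluations per worker, over all $b$ and all methods of Definition 2.1, is

$$\Theta\big(\delta^{1/3}m^{2/3}L\Delta_0/\varepsilon^2\big).$$

Byz-VR-MARINA attains it.

In the same setting, the methods of Rammal et al. (2024) use $O(\sqrt{\delta m}\,L\Delta_0/\varepsilon^2)$ evaluations.

**Functions Satisfying the PŁ Condition.** Define $\mathsf C_{\rm PL}$ like $\mathsf C_{\rm NC}$, for instances with $\|\nabla f\|^2\ge2\mu(f-f_*)$ and the guarantee $\mathbb E[f(\hat x)-f_*]\le\varepsilon$.

**Theorem 2.3.** Let $\varepsilon\le\Delta_0/8$. If $L\ge C_0\mu$, then $\mathsf C_{\rm PL}\ge L/(C_0\mu)$. If $b\le q(1+\omega)m$ and $\eta\ge C_0\mu$, then $\mathsf C_{\rm PL}\ge\eta/(C_0p\mu)$.

Take $\omega=0$, $p=b/m$ and $\mathcal L_\pm=L$. Under the conditions of Corollary 2.1, the bound becomes $\Omega\big((1+\sqrt{\delta m^2/b^3})L/\mu\big)$. This matches the PŁ rate of Byz-VR-MARINA up to the factor $\log(\Delta_0/\varepsilon)$.

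**Limitations.** We do not recover that logarithm, and we prove no lower bound in terms of $L_\pm$. The model has one light batch size, so it does not cover hierarchies of batch sizes at different prices. For $\omega>0$ the bounds concern the worst compressor with parameter $\omega$, and we do not claim them for Rand$K$. Tightness requires $\delta n\gtrsim\log(e/p)$, with a large constant that we have not optimized.

## A Detailed Related Work

**Byzantine lower bounds.** The closest result is due to Karimireddy et al. (2021). They prove an error floor for permutation-invariant methods that run for $t$ rounds, assuming $\delta n\ge4(1+\log t)$. We borrow their idea of letting Byzantine workers imitate rare honest samples. Their argument compares two quadratics, which one full gradient distinguishes, so it gives no rate in our setting. Alistarh et al. (2018) prove statistical lower bounds for convex problems. Shi et al. (2025) and Ruan et al. (2026) treat bounded-variance gradients with a worst-case aggregator.

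**Byzantine upper bounds.** The partial-participation method of Malinovsky et al. (2023) inherits the $1/p$ dependence. The methods of Rammal et al. (2024) and Li et al. (2026) keep an estimate for each worker. Fedin and Gorbunov (2023) analyze robust loopless SVRG for strongly convex problems without compression.

**Hard functions.** The bounds $L\Delta_0/\varepsilon^2$ and $L/\mu$ are known (Carmon et al., 2020; Yue et al., 2023). Trading smoothness for rarity of informative samples follows Fang et al. (2018) and Arjevani et al. (2023). Worst-case compressors were used by Huang et al. (2022). Hidden descent paths appear in Vavasis (1993), in Bubeck and Mikulincer (2020) and, at many scales, in Ou et al. (2026). Chewi et al. (2023) use constantly many oracle answers to prove a logarithmic bound in dimension one. What is new in Proposition 2.1 is that constant lists are compatible with the full hardness of the problem. Our square-root amplitudes are inspired by Bourgain's (1986) embedding of trees, and our merging schedule uses Fenwick's (1994) tree.

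## B Useful Facts

If $f$ is $L$-smooth and $x^+=x-\gamma g$, then (Li et al., 2021, Lemma 2)

$$f(x^+)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x^+-x\|^2+\frac\gamma2\|g-\nabla f(x)\|^2.\tag{3}$$

For any vector $v$, the definition of $\mathtt{ARAgg}$ implies

$$\mathbb E\|\hat x-\bar x\|^2\le\frac{4c\delta}G\sum_{i\in\mathcal G}\mathbb E\|x_i-v\|^2.\tag{4}$$

For a closed convex set $\mathcal X$, the function $\frac12\operatorname{dist}^2(x,\mathcal X)$ has the $1$-Lipschitz gradient $x-\operatorname{proj}_{\mathcal X}x$.

The unit ball of $\mathbb R^t$ contains points $e(v)$, $v\in\{0,1\}^t$, at pairwise distances at least $1/2$. Indeed, balls of radius $1/2$ around a maximal such set cover the unit ball, so there are at least $2^t$ of them.

## C The Hard Family: Proof of Proposition 2.1

In this appendix, $C$ denotes absolute constants that may change from line to line.

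### C.1 Construction

Write $x=(z,u)$ with $z\in\mathbb R$, $u=(u_1,\dots,u_N)$ and $u_t\in\mathbb R^t$. The coordinate $z$ is a clock, and $z-t$ is the *age* of the index $t\in[N]$.

Informally, a valley follows a curve that commits to one bit of $s$ per unit of time. Each bit digs a well of unit depth around the curve. Wells widen like the square root of their age, while wells of different prefixes move apart. Old wells pass their depth to younger ones, so that few remain in each dyadic range of ages. As a result, every point lies on the slopes of only a few wells, even when all strings are considered together.

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\chi(\frac12)=\frac12$ and $\chi'(\frac12)>0$. Let $\ell_t$ be the largest power of two dividing $t$, and let $t^+=t+\ell_t$. Define

$$\psi(y)=\int_{-\infty}^y\big(\chi(\xi-1)-\chi(\xi-2)\big)d\xi,\qquad\beta(z)=\int_0^z\big(\chi(\xi-2)-\tfrac12\big)d\xi,$$

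$$\theta_t(z)=\int_{-\infty}^{z-t}\big(\chi(\xi-5\ell_t)-\chi(\xi-6\ell_t)\big)d\xi,\qquad w_t=1-\theta_t+\sum_{j:\,j^+=t}\theta_j,$$

$$\phi_t(z)=14\sum_{i\ge0:\ 2^i\le\ell_t}2^{i/2}\chi\big(2^{-i}(z-t)-5\big).$$

The function $\psi$ increases from $0$ to $1$ on $[1,3]$, and $-2\le\beta(z)\le|z|/2$. The function $\theta_t$ increases from $0$ to $\ell_t$ while the age of $t$ lies in $[5\ell_t,7\ell_t]$. The partial sums of the weights are

$$W_t=\sum_{j\le t}w_j=t-\sum_{j\le t<j^+}\theta_j,\qquad W_0=0.$$

Let $\Gamma_s(z)=(\phi_t(z)e(s_{\le t}))_{t\in[N]}$, and let $\Pi_t$ be the orthogonal projection onto the first $t$ blocks of $u$. Put

$$r_t=\|\Pi_t(u-\Gamma_s(z))\|,\qquad y_t=\frac{z-t}{1+r_t^2},\qquad g_t=\psi(y_t),\qquad H_s=\sum_{t=1}^Nw_tg_t .$$

The $t$-th term depends on $s$ only through the prefix $s_{\le t}$. The remaining ingredients do not depend on $s$:

$$\mathcal K(z)=\{u:\|u_t\|\le\phi_t(z)\ \forall t\},\qquad\rho=\operatorname{dist}(u,\mathcal K(z)),\qquad P=\sqrt{1+\rho^2}-1,$$

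$$\mathcal X=[0,8N]\times\mathcal K(8N),\qquad R=\operatorname{dist}(x,\mathcal X).$$

Note that $\Gamma_s(z)\in\mathcal K(z)\subseteq\mathcal K(8N)$ for all $z$. The unscaled hard function is

$$F_s=U_s+\tfrac12R^2,\qquad U_s=\beta+P-H_s .$$

Since $r_t$ is nondecreasing in $t$,

$$y_t\ge\frac{z-t}{z-t'}\,y_{t'}\qquad\text{whenever }t\le t'<z.\tag{5}$$

Hence $1\ge g_1\ge\dots\ge g_N\ge g_{N+1}:=0$. For derivatives of order $l=0,1,2$, summation by parts gives

$$\sum_tw_t^{(l)}g_t=\sum_tW_t^{(l)}(g_t-g_{t+1}).\tag{6}$$

Call $t$ *live* if $1<z-t<7\ell_t$.

**Lemma C.1.** Let $a=z-t$.

1. We have $w_t\ge0$. If $a\ge1$, then $w_t\le a$. If $a\ge7\ell_t$, then $w_t=0$.
2. We have $W_t\le t$, with equality if $a\le5$. Also $|W_t''|\le C$ and $-W_t'\in\{0,1,\chi(\xi),1-\chi(\xi)\}$, where $\xi=z-\lfloor z\rfloor$.
3. We have $\phi_t=0$ if $a\le5$, $\phi_t\ge14$ if $a\ge6$, and $\phi_t\ge4\sqrt a$ if $6\le a<7\ell_t$.
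4. We have $\sum_j(|\phi_j'|+|\phi_j''|)\le C$. If $a\ge1$, then $\sum_{j\le t}|\phi_j''|\le Ca^{-3/2}$.
5. For each $A>1$, at most $36$ live indices have age in $[A,6A)$.

*Proof.* 1. The indices with $j^+=t$ are $j=t-2^i$ with $2^i<\ell_t$. They have $\ell_j=2^i$, and these numbers sum to $\ell_t-1$. For such $j$, we have $\theta_j=0$ if $a\le4\ell_j$ and $\theta_j=\ell_j$ if $a\ge6\ell_j$. Thus $w_t\le1$ for $a\le4$, and $w_t\le1+a/2\le a$ for $a>4$. If $a\le3\ell_t$, then $\theta_t=0$ and $w_t\ge1$. If $a\ge3\ell_t$, then $w_t=\ell_t-\theta_t$, which is nonnegative and vanishes for $a\ge7\ell_t$.

2\. Let $j\le t<j^+$. If $\theta_j\ne0$, then $a>5\ell_j-(\ell_j-1)\ge5$. If $\theta_j'$ or $\theta_j''$ is nonzero, then $4\ell_j<a<7\ell_j$. This determines the power of two $\ell_j$, and then $j$ is the only multiple of $\ell_j$ in $(t-\ell_j,t]$. So at most one $j$ contributes to $W_t'$ and $W_t''$. Finally, $\theta_j'$ is a difference of two distinct integer shifts of $\chi$, so it takes one of the listed values.

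3\. The first two claims follow from the definition. For the third, the largest power of two $2^i\le\min\{\ell_t,a/6\}$ exceeds $a/12$. It contributes $14\cdot2^{i/2}\ge4\sqrt a$.

4\. The $i$-th summand of $\phi_j$ has a nonzero derivative only if $2^i$ divides $j$ and $5\cdot2^i<z-j<6\cdot2^i$. For each $i$ at most one $j$ qualifies. Its first two derivatives are at most $C2^{-i/2}$ and $C2^{-3i/2}$ in absolute value. If $j\le t$, then $2^i>a/6$. Sum over $i$.

5\. These indices are multiples of the least power of two exceeding $A/7$, and they lie in an interval of length $5A$. ∎

In particular, if $t$ is not live, then $w_tg_t$ and its derivatives vanish at $x$.

### C.2 Smoothness

**Lemma C.2.** The functions $U_s$ and $F_s$ are $C$-smooth, and $\|\nabla P\|\le C\rho$.

*Proof.* Call a live $t$ *active* if $1<y_t<3$. By (5), the ages of active indices differ by a factor less than $3$, so there are at most $36$ of them. We have

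$$\|\nabla^2H_s\|\le\Big|\sum_tw_t''g_t\Big|+\sum_{t\text{ active}}\big(2|w_t'|\,\|\nabla g_t\|+w_t\|\nabla^2g_t\|\big).$$

The first term is at most $C$ by (6) and Lemma C.1(2).

Let $t$ be active with age $a$. Then $D=1+r_t^2$ lies in $(a/3,a)$. Lemma C.1(4) gives

$$\|\nabla D\|\le C\sqrt a,\qquad\|\nabla^2D\|\le C(1+r_t\|\Pi_t\Gamma_s''\|)\le C.$$

Differentiating $y_t=(z-t)/D$ gives $\|\nabla y_t\|\le Ca^{-1/2}$ and $\|\nabla^2y_t\|\le C/a$. The same bounds follow for $g_t$. Since $|w_t'|\le1$ and $w_t\le a$, we obtain $\|\nabla^2H_s\|\le C$.

Now regard $\rho^2=\sum_t(\|u_t\|-\phi_t)_+^2$ as a function of $(u,\phi)$ with $\phi\ge0$. It is twice the squared distance to the convex cone $\{\|u_t\|\le\phi_t\ \forall t\}$. Its gradient is therefore $4$-Lipschitz and has norm $2\sqrt2\rho$. Hence the gradient of $\sqrt{1+\rho^2}$ in these variables is $C$-Lipschitz and has norm at most $\sqrt2\min\{1,\rho\}$. By Lemma C.1(4), both properties persist, up to constants, after substituting $\phi=\phi(z)$. The terms $\beta$ and $R^2/2$ are also $C$-smooth. ∎

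### C.3 Short Lists

**Lemma C.3.** For every $x$, the gradients $\nabla F_s(x)$ take at most $1156$ values. Moreover, $F_s(x)\le-N/4$ for at most a $2^{8-N/4}$ fraction of the strings.

*Proof.* Fix $x$. Call a prefix of length $t$ *visible* if $t$ is live and the prefix gives $y_t>1$, that is, $1+r_t^2<a$ with $a=z-t$.

If $a\ge6$, at most one prefix of length $t$ is visible. Indeed, two visible prefixes $v\ne v'$ would give $\phi_t\|e(v)-e(v')\|<2\sqrt a$, contrary to Lemma C.1(3).

If $a<6$ and $t>5$, apply the same argument to block $t-5$. Its amplitude is at least $14$, and $7>2\sqrt5$, so all visible prefixes share their first $t-5$ bits. In every case, at most $32$ prefixes of each length are visible.

Let $\tau(s)$ be the length of the longest visible prefix of $s$, or $0$ if there is none. Terms with $t>\tau(s)$ contribute neither to $H_s(x)$ nor to $\nabla H_s(x)$. If $\tau$ is identically zero, there is only one gradient. Otherwise let $s^*$ maximize $\tau$, and put $A=z-\tau(s^*)>1$. There are two cases.

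- *Case 1: $\tau(s)\ge1$ and $z-\tau(s)<6A$.* The gradient is determined by $\tau(s)$ and the visible prefix of that length. By Lemma C.1(5), there are at most $36\cdot32$ possibilities.
- *Case 2: $\tau(s)\ge1$ and $z-\tau(s)\ge6A$.* By (5), the string $s^*$ has $y_t>6$ for all $t\le\tau(s)$. Its prefix of length $\tau(s)$ is thus visible, and by uniqueness it equals that of $s$. Hence $g_t=1$ and $\nabla g_t=0$ for all $t\le\tau(s)$, and $\nabla H_s(x)=(W_{\tau(s)}'(z),0)$.

The last formula also holds when $\tau(s)=0$, and by Lemma C.1(2) it gives at most four values. The total is at most $36\cdot32+4=1156$.

If $F_s(x)\le-N/4$, then $N/4-2\le H_s(x)\le W_{\tau(s)}\le\tau(s)$. The fraction of such strings is at most $\sum_{t\ge N/4-2}32\cdot2^{-t}\le2^{8-N/4}$. ∎

### C.4 No Spurious Stationary Points

Put $\sigma_t=w_t\psi'(y_t)/(1+r_t^2)\ge0$. This is positive only if $1<y_t<3$. We have

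$$-\nabla_uH_s=2\sum_t\sigma_ty_t\,\Pi_t(u-\Gamma_s(z)),\qquad\nabla_uP=\frac{u-\operatorname{proj}_{\mathcal K(z)}u}{\sqrt{1+\rho^2}}.\tag{7}$$

Let $\nu=u-\operatorname{proj}_{\mathcal K}u$, where $\mathcal K$ is $\mathcal K(z)$ or $\mathcal K(8N)$. Each block $\nu_t$ is a nonnegative multiple of $u_t$ and vanishes unless $\|u_t\|>\phi_t(z)$. Thus $\langle u_t-\phi_t(z)e(s_{\le t}),\nu_t\rangle\ge0$, and (7) gives

$$\langle-\nabla_uH_s,\nu\rangle\ge0,\qquad\langle\nabla_uP,\nu\rangle\ge0.\tag{8}$$

**Lemma C.4.** Let $z^*=N+\frac52$ and $x_s^*=(z^*,\Gamma_s(z^*))$. There is an absolute constant $c_0>0$ such that $\|\nabla U_s(x)\|\le c_0$ implies $\|x-x_s^*\|\le C\|\nabla U_s(x)\|$.

*Proof.* Let $\epsilon=\|\nabla U_s(x)\|\le c_0$. The constants $C$ below do not depend on $c_0\le1/2$, which we take sufficiently small.

*Step 1: $\rho$ is small.* By (7) and (8) with $\mathcal K=\mathcal K(z)$, we have $\epsilon\ge\rho/\sqrt{1+\rho^2}$. So $\rho\le2\epsilon$, and Lemma C.2 gives $\|\nabla(\beta-H_s)(x)\|\le C\epsilon$.

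*Step 2: $z<N+4$ and $r_N\le C\epsilon$.* If $z\le3$, then $\mathcal K(z)=\{0\}$ and $r_N=\rho$, so the claim holds.

Let $z>3$. The direction $(1,\Gamma_s'(z))$ has norm at most $C$, and every $r_t^2$ has zero derivative along it. By (6), the derivative of $\beta-H_s$ in this direction is

$$\frac12-\sum_tW_t'(g_t-g_{t+1})-\sum_t\sigma_t\ \ge\ \frac12-\sum_t\sigma_t .$$

This derivative is at most $C\epsilon$, so $\sum_t\sigma_t\ge1/4$. Let $t_0$ be the least index with $\sigma_{t_0}>0$. Applying $\Pi_{t_0}$ to (7) gives

$$C\epsilon\ge\|\Pi_{t_0}\nabla_uH_s\|=2r_{t_0}\sum_t\sigma_ty_t\ge r_{t_0}/2 .$$

Therefore $z-t_0<3(1+r_{t_0}^2)<4$. In particular $z<N+4$, and $\phi_t(z)=0$ for all $t\ge t_0$. It follows that $r_N^2\le r_{t_0}^2+\rho^2\le C\epsilon^2$.

*Step 3: $z$ is close to $z^*$.* Let $\varphi(z)=U_s(z,\Gamma_s(z))$ for $z\le N+4$. On the curve, $P=0$ and $g_t=\psi(z-t)$. If $g_t\ne g_{t+1}$, then $z-t\le4$, and so $W_t=t$. By (6), $H_s=\sum_t\psi(z-t)$ on this part of the curve. The derivatives telescope, giving

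$$\varphi'(z)=\chi(z-N-2)-\tfrac12,\qquad\varphi(0)=0.\tag{9}$$

Smoothness and Step 2 give $|\varphi'(z)|\le C\epsilon<1/2$. Hence $z\in(N+2,N+4)$. On this interval $|z-z^*|\le C|\varphi'(z)|$, because $\chi$ is monotone, $\chi(\frac12)=\frac12$ and $\chi'(\frac12)>0$. Finally, $\|x-x_s^*\|\le r_N+C|z-z^*|\le C\epsilon$. ∎

### C.5 The PŁ Inequality and Scaling

For $z<0$ we have $\partial_zU_s=-\frac12$, and for $z>8N$ we have $\partial_zU_s=\frac12$. Together with (8), this gives $\langle\nabla U_s(x),x-\operatorname{proj}_{\mathcal X}x\rangle\ge0$. Consequently

$$\|\nabla F_s\|^2\ge\|\nabla U_s\|^2+R^2.\tag{10}$$

Since $U_s\ge-N-2$, the function $F_s$ is coercive and has a minimizer. By (10) and Lemma C.4, this minimizer is $x_s^*$, and $R=0$ there. By (9), $\min F_s=\varphi(z^*)\in[-N,-N/2]$, and this value does not depend on $s$. Also $F_s(0)=0$.

If $\|\nabla F_s(x)\|\le c_0$, then smoothness, (10) and Lemma C.4 give

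$$F_s(x)-\min F_s\le C\|x-x_s^*\|^2\le C\|\nabla F_s(x)\|^2.$$

Suppose instead that $\|\nabla F_s(x)\|>c_0$. Since $\phi_t\le C\sqrt N$, the set $\mathcal X$ lies in the ball of radius $CN$ around the origin. Thus $U_s(x)\le2\|x\|\le CN+2R$, and by (10),

$$F_s(x)-\min F_s\le C(N+R^2)\le CN\|\nabla F_s(x)\|^2 .$$

So $F_s$ is $L_0$-smooth and satisfies the PŁ inequality with parameter $\mu_0/N$, for absolute constants $L_0,\mu_0>0$.

Set $C_1=L_0/\mu_0$ and $f_s(x)=\frac{\eta\lambda^2}{L_0}F_s(x/\lambda)$, where $\lambda$ is chosen to make the initial gap equal to $\Delta_0$. Then (a) holds. If $f_s(x)-\min f_s\le\Delta_0/2$, then $F_s(x/\lambda)\le\frac12\min F_s\le-N/4$. Hence Lemma C.3 gives (b) and (c). ∎

## D Missing Proofs From Section 2

### D.1 Key Lemmas

Take the family of Proposition 2.1 and a number $\pi\in\{\frac1m,\frac2m,\dots,1\}$. Consider the homogeneous instances

$$f_{i,j}=\begin{cases}f_s/\pi,&j\le\pi m,\\0,&j>\pi m,\end{cases}\qquad\mathcal Q(v)=\begin{cases}(1+\omega)v&\text{with probability }\frac1{1+\omega},\\0&\text{otherwise.}\end{cases}\tag{11}$$

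Here $f=f_s$. The compressor has parameter $\omega$ and transmits $d/(1+\omega)$ coordinates on average. Moreover,

$$\mathbb E\|\widehat\Delta_i(x,y)-\Delta_i(x,y)\|^2\le\frac{(1/\pi-1)\eta^2}{b}\|x-y\|^2 .$$

The instances are therefore admissible if $\eta\le L$ and either $\pi=1$ or $\eta\le\mathcal L_\pm\sqrt\pi$.

Draw $s$ uniformly. Let $\Xi$ collect the server's seed and all indices and compression coins of the good workers. It is independent of $s$.

**Lemma D.1 (Counting).** Suppose that each round is declared *open* or *closed* as a function of $\Xi$ and the server's history. Suppose that Byzantine workers send zeros in open rounds, and that the multiset received in a closed round is also a function of $\Xi$ and the history. If $\mathbb E[f_s(\hat x)-\min f_s]\le\Delta_0/8$, then the expected number of open rounds is at least $N/(16\log_2M)$.

*Proof.* Fix $\Xi$. As $s$ varies, the histories form a tree. A closed round has one outcome. The outcome of an open round is determined by the gradients of $f_s$ at the one or two query points. By Proposition 2.1(b), it has at most $M$ possibilities.

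Put $T=N/(8\log_2M)$. At most $M^T=2^{N/8}$ terminal histories contain at most $T$ open rounds. By Proposition 2.1(c), the output of each is $\Delta_0/2$-suboptimal for at most a $2^{8-N/4}$ fraction of the strings. So the probability of reaching this accuracy with at most $T$ open rounds is at most $2^{8-N/8}\le1/4$.

By Markov's inequality, the method reaches this accuracy with probability at least $3/4$. Hence it uses more than $T$ open rounds with probability at least $1/2$. ∎

**Lemma D.2 (Attack).** Suppose that $\min\{1,b\pi\}/(1+\omega)\le q$. Then there is an attack satisfying the hypotheses on rounds in Lemma D.1, under which each light round is open with conditional probability at most $p$.

*Proof.* Declare all full rounds open. In a light round, call a good worker *informative* if it samples some $j\le\pi m$ and its compressor does not erase the message. This event depends only on $\Xi$ and has probability at most $q$. Given $\Xi$ and the query, the messages of the other good workers do not depend on $s$.

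Let $X$ be the number of informative workers. Declare the round open if $X\ge J$. This has probability at most

$$\binom nJq^J\le(enq/J)^J=p .$$

Otherwise $MX\le\delta n$. Let $\Lambda=\{(\nabla f_{s'}(x),\nabla f_{s'}(y)):s'\in\{0,1\}^N\}$, so that $|\Lambda|\le M$. Consider each informative worker and each pair in $\Lambda$ other than the true one. One Byzantine worker sends the message that this informative worker would have sent for that pair, with the same indices and coin. This uses $X(|\Lambda|-1)\le\delta n$ Byzantine workers, and the rest send zeros.

The resulting multiset consists of one message for every informative worker and every element of $\Lambda$, the uninformative messages, and $\delta n-X(|\Lambda|-1)$ zeros. Given $\Xi$ and the query, it does not depend on $s$. ∎

### D.2 Lower Bounds

*Proof of Theorem 2.3.* For the first bound, use (11) with smoothness $L$ and $\pi=1$, and declare every round open. Each round costs at least $1$, so Lemma D.1 gives expected cost $\Omega(N)=\Omega(L/\mu)$.

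For the second bound, take $\eta$ from (2). If $q(1+\omega)\ge1$, put $\pi=1$. Otherwise put $\pi=\lfloor q(1+\omega)m/b\rfloor/m$. Since $b\le q(1+\omega)m$, this choice satisfies

$$\frac{q(1+\omega)}{2b}\le\pi\le\frac{q(1+\omega)}b .$$

In both cases the instances are admissible and Lemma D.2 applies. Let $K_{\rm full}$ and $K_{\rm light}$ count the two kinds of rounds. Then

$$\frac N{16\log_2M}\le\mathbb E[\text{open rounds}]\le\mathbb E[K_{\rm full}+pK_{\rm light}]=p\,\mathbb E[\text{cost}].$$

Since $N=\lfloor\eta/(C_1\mu)\rfloor$, some string $s$ forces expected cost $\Omega(\eta/(p\mu))$. ∎

*Proof of Theorem 2.1.* Put $\mu=4\varepsilon^2/\Delta_0$. On $\mu$-PŁ instances, $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ implies $\mathbb E[f(\hat x)-f_*]\le\Delta_0/8$. Apply the preceding proof with this $\mu$. ∎

### D.3 Upper Bound

*Proof of Theorem 2.2.* Condition on the history before iteration $k$. Let $v_i$ be the message of good worker $i$, and let $\Delta=\nabla f(x^k)-\nabla f(\tilde x^k)$. By Assumption 2.2,

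$$\frac1G\sum_{i\in\mathcal G}\mathbb E\|v_i-\Delta\|^2=\frac1G\sum_{i\in\mathcal G}\mathbb E\|v_i\|^2-\|\Delta\|^2\le\omega\|\Delta\|^2+V^2\|x^k-\tilde x^k\|^2=:S .$$

By independence, the average of the $v_i$ has mean squared error at most $S/G$ around $\Delta$. By (4), the aggregate has mean squared distance at most $4c\delta S$ from this average. Also by (4), $\mathbb E\|\tilde g^k-\nabla f(\tilde x^k)\|^2\le4c\delta\zeta^2$ unconditionally.

Write

$$\alpha_k=\mathbb E\|\nabla f(x^k)\|^2,\quad\tilde\alpha_k=\mathbb E\|\nabla f(\tilde x^k)\|^2,\quad d_k=\mathbb E\|x^k-\tilde x^k\|^2,\quad e_k=\mathbb E\|x^{k+1}-x^k\|^2.$$

Combining the three errors and using $\kappa\omega\le1/16$ gives

$$\mathbb E\|g^k-\nabla f(x^k)\|^2\le\kappa\,\mathbb ES+12c\delta\zeta^2\le\tfrac18(\alpha_k+\tilde\alpha_k)+\kappa V^2d_k+12c\delta\zeta^2.\tag{12}$$

We have $\tilde\alpha_{k+1}=(1-p)\tilde\alpha_k+p\alpha_k$ and $\gamma_{k+1}\le(1+p/2)\gamma_k$. Hence

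$$\frac{\gamma_{k+1}}{8p}\tilde\alpha_{k+1}\le\Big(\frac{\gamma_k}{8p}-\frac{\gamma_k}{16}\Big)\tilde\alpha_k+\frac{3\gamma_k}{16}\alpha_k.\tag{13}$$

By Young's inequality,

$$d_{k+1}\le pe_k+(1-p)\big[(1+\tfrac p2)d_k+(1+\tfrac2p)e_k\big]\le(1-\tfrac p2)d_k+\tfrac2pe_k.\tag{14}$$

Define $\Phi_k=\mathbb Ef(x^k)-f_*+\frac{\gamma_k}{8p}\tilde\alpha_k+\frac{\gamma\kappa V^2}pd_k$. From (3), (12)–(14) and $\gamma_k\le\gamma$,

$$\Phi_{k+1}\le\Phi_k-\frac{\gamma_k}4\alpha_k+6\gamma_kc\delta\zeta^2-\frac1{2\gamma}\Big(1-L\gamma-\frac{4\kappa V^2\gamma^2}{p^2}\Big)e_k .$$

The last bracket is nonnegative by the choice of $\gamma$. Since $\gamma_0=\gamma p$ and $\|\nabla f(0)\|^2\le2L\Delta_0$, we have $\Phi_0\le\frac54\Delta_0$. Summing over $k<K$ yields

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{5\Delta_0}{\sum_{k<K}\gamma_k}+24c\delta\zeta^2 .$$

Finally, $\ln(1+p/2)\ge p/3$, so $\gamma_k=\gamma$ for $k\ge k_0$. ∎

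### D.4 Corollaries

*Proof of Corollary 2.1.* Take $C_0\ge e^2M$. Then $J>\delta n/M\ge\ln(1/p)$, so $p^{1/J}\ge1/e$ and $q\ge\delta/(e^2M)$. Thus $b\le q(1+\omega)m$, and $\delta\omega\ge C_0$ implies $\eta=L$. Theorem 2.1 gives both lower bounds.

On homogeneous data, the majority message of a full round is the exact gradient. Gradient descent therefore costs $O(L\Delta_0/(p\varepsilon^2))$.

Now let $\delta\omega\le1/C_0$. Since $c=O(1)$ and $1/G\le4\delta/3$, we have $\kappa=O(\delta)$, so Theorem 2.2 applies for large $C_0$. The expected cost of Algorithm 1 is $2K+1/p$, which is

$$O\Big(\Big(L+\frac{\mathcal L_\pm}p\sqrt{\frac{\delta(1+\omega)}b}\Big)\frac{\Delta_0}{\varepsilon^2}+\frac{\ln(e/p)}p\Big).$$

The last term is negligible for small $\varepsilon$. The cheaper of the two methods gives the upper bound. ∎

*Proof of Corollary 2.2.* With $p=b/m$, the number of evaluations per worker is $b$ times the cost, up to a factor of two. We count in units of $L\Delta_0/\varepsilon^2$.

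If $C_0b\le\delta m$, Corollary 2.1 gives $\Omega(b+m\sqrt{\delta/b})=\Omega(\delta^{1/3}m^{2/3})$. Otherwise the first bound of Theorem 2.1 gives $\Omega(b)=\Omega(\delta m)$, and $\delta m\ge\delta^{1/3}m^{2/3}$ because $m\ge\delta^{-2}$. Bound (1) with $b=\lceil\delta^{1/3}m^{2/3}\rceil$ matches this order. ∎
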